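\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\divr}{div}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf u}
\newcommand{\st}{\mathsf s}
\newcommand{\ent}{\mathsf h}
\newcommand{\ba}{\mathbf a}

\title{The Leading Spectrum of Cone Kernels for Dissipative Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cone kernels equip the phase space of a flow with Laplacians $\Delta_\zeta$ whose diffusion concentrates along the orbits as $\zeta\to1$. We determine the leading spectrum in this limit for every smooth transitive Anosov flow on a closed 3-manifold that preserves no volume. Each nonzero eigenvalue is comparable to $(1-\zeta)^{\gamma/2-1}$, where $\gamma=(1-a)(1-b)/(1-ab)$, and $a$ and $1/b$ are the smallest and largest ratios of the expansion rate to the contraction rate among invariant measures. The exponent does not depend on the observation map. The eigenfunctions tend to zero in $L^1$, and their mass collects on nonrecurrent orbits leading from the most volume-expanding part of the dynamics to the most volume-contracting part. The eigenvalue law persists for the density-normalized kernel operator built from data with the singular SRB distribution. In higher dimensions another regime occurs: there are transitive Anosov flows for which every eigenvalue stays bounded and the limiting eigenfunctions separate almost all orbits.
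\end{abstract}

\section{Introduction}

Time series from fluids and climate models are often summarized by a few eigenfunctions of a diffusion operator built from the samples \cite{CL}. The hope is that these functions describe slow processes of the underlying system, and not the way in which it was observed. The systems concerned are usually chaotic and dissipative, so it matters what the eigenfunctions do in the presence of both properties.

Giannakis \cite{G} introduced cone kernels to bring the dynamical vector field $v$ into this construction. A parameter $\zeta\in[0,1)$ sets how strongly the kernel favors displacements parallel to $v$. He showed that the associated Laplacian $\Delta_\zeta$ diffuses along the orbits to leading order as $\zeta\to1$. He argued from this that its leading eigenfunctions should vary slowly along orbits, and he asked for a finer description of them, in particular as embedding coordinates. The limit is singular, and an expansion of the operator does not give its spectrum. Subsequent work identified the limit operators of general local kernels \cite{BS} and connected delay-coordinate kernels with the Koopman point spectrum \cite{G2,DG}, but it does not describe this limit.

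Up to scaling, $\zeta\to1$ is the adiabatic limit of the foliation by orbits. For Riemannian foliations there is a Weyl law \cite{K}, and small eigenvalues are related to a spectral sequence \cite{AK,J}. Some homogeneous non-Riemannian examples have also been computed \cite{KY}. Operators of the same type govern heat conduction in magnetized plasmas \cite{DGG}, where chaotic field lines are expected to produce a logarithmic dependence on the anisotropy \cite{RR}. Logarithmic dissipation times are known for noisy volume-preserving Anosov maps \cite{FNW}. These results rely on a transverse metric or an invariant volume. We know of no earlier determination of the leading spectrum for a chaotic flow that has neither.

In this paper we settle the problem for dissipative transitive Anosov flows in dimension three. This class is natural for the setting of \cite{G}, where a single trajectory fills a closed manifold. On a closed 3-manifold, the flows that keep a dense orbit under all small $C^1$ perturbations are exactly the transitive Anosov flows \cite{Do}, and an open dense set of these preserves no volume \cite{LS}. For all such dissipative flows we find the eigenvalues up to constant factors. They follow a power law with an explicit exponent, which depends on the dynamics alone. This confirms part of the picture in \cite{G}. The eigenfunctions, however, are not global coordinates. They localize on a set that has measure zero for every invariant measure, and they map most of the manifold close to a single point.

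The main step is a Poincar\'e inequality. Its proof uses random paths, as in the theory of Markov chains \cite{DS,S}, and the exponent is a critical depth in the sense of \cite{HS}. The new ingredient is the construction of the paths. A symbolic word is moved back and forth, much like a reptating polymer \cite{dG}, and is gradually replaced by random letters that neither expand nor contract volume.

Section~\ref{secForm} fixes the setting. Section~\ref{secMain} states the three-dimensional results, and section~\ref{secHigh} treats higher dimensions. Section~\ref{secConc} lists what remains open. The proofs are collected in an appendix.

\section{Formulation of the problem}\label{secForm}

Let $\M$ be a closed connected manifold of dimension at least two, and $\Phi_t$ the flow of a nowhere-vanishing $C^\infty$ vector field $v$. The system is observed through a $C^\infty$ embedding $F$ into Euclidean space, which induces a metric $g$ on $\M$.

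\subsection{Cone kernels and their diffusion operator}

Let $\xi$ and $\xi'$ be finite differences of $F$, with step $\delta t$, along the orbits of $p$ and $p'$. Thus $\xi/\delta t\to DF\,v(p)$ uniformly as $\delta t\to0$. Let $\vartheta$ and $\vartheta'$ be their angles with $F(p')-F(p)$. The cone kernel of \cite{G} is
\begin{equation}\label{eqK}
K(p,p')=\exp\left(-\frac{\|F(p')-F(p)\|^2}{\|\xi\|\,\|\xi'\|}\big[(1-\zeta\cos^2\vartheta)(1-\zeta\cos^2\vartheta')\big]^{1/2}\right).
\end{equation}
It induces the metric $h_\zeta=h_0-\zeta\,v^\flat\otimes v^\flat$, where $h_0=g/\|v\|_g^2$ and $v^\flat=h_0(v,\cdot)$. We write $\Delta_\zeta$ for the Laplacian of $h_\zeta$ and $0=\lambda_0<\lambda_1(\zeta)\le\lambda_2(\zeta)\le\cdots$ for its eigenvalues.

The volume of $h_\zeta$ is a constant multiple of the volume $\bar\nu$ of $h_0$. We take the eigenfunctions $\phi_j$ real and orthonormal in $L^2(\bar\nu)$. With $\eps=(1-\zeta)^{1/2}$, the numbers $\eps^2\lambda_j(\zeta)$ are the min--max values in $L^2(\bar\nu)$ of
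\begin{equation}\label{eqQ}
Q(f)=\int_\M\big(\zeta\,(vf)^2+\eps^2|df|_{h_0}^2\big)\,\bar\nu .
\end{equation}
The integrand is at least $(vf)^2$, because $v$ has unit length for $h_0$. We denote by $J_t$ the Jacobian of $\Phi_t$ with respect to $\bar\nu$.

\subsection{Dissipative Anosov flows}

A transitive Anosov flow is called \emph{dissipative} if some closed orbit has Jacobian different from $1$ over a period. Equivalently, the flow preserves no volume \cite{LS}. Its SRB measure $\mu_+$ is then singular, and differs from the SRB measure $\mu_-$ of the reversed flow.

In dimension three the unstable and stable bundles $E^u$ and $E^s$ are lines. Put
\[
U_t(p)=\log\|D\Phi_t|_{E^u_p}\|,\qquad S_t(p)=-\log\|D\Phi_t|_{E^s_p}\|,
\]
so that $\log J_t=U_t-S_t+O(1)$. With $\mu$ ranging over the invariant probability measures, define
\begin{equation}\label{eqGamma}
a=\min_\mu\frac{\int U_1\,d\mu}{\int S_1\,d\mu},\qquad
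b=\min_\mu\frac{\int S_1\,d\mu}{\int U_1\,d\mu},\qquad
\gamma=\frac{(1-a)(1-b)}{1-ab}.
\end{equation}
For a dissipative flow, $a$, $b$ and $\gamma$ lie in $(0,1)$; see Lemma~\ref{lemWords}. They do not depend on $F$ or on the time parameterization. We shall often use the identity
\begin{equation}\label{eqId}
\frac1\gamma=\frac1{1-a}+\frac b{1-b}=\frac a{1-a}+\frac1{1-b}.
\end{equation}
Finally, for $T\ge0$ let
\[
D_T(p)=(U_T-aS_T)(p)+(S_T-bU_T)(\Phi_{-T}p),\qquad
\mathcal H=\Big\{p:\ \sup_{T\ge0}D_T(p)<\infty\Big\}.
\]
Both terms of $D_T$ are bounded below, uniformly in $p$ and $T$ (Lemma~\ref{lemWords}). Thus an orbit in $\mathcal H$ realizes the extreme ratio $a$ in the future and the extreme ratio $b$ in the past. Along it, $J_t$ decays exponentially in both time directions. Since $ab\ne1$, the ergodic theorem shows that $\mathcal H$ is null for every invariant probability measure.

\section{The leading spectrum in dimension three}\label{secMain}

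In this section $\Phi_t$ is a dissipative transitive Anosov flow on a closed 3-manifold. Positive constants $c$ and $C$ depend only on $v$ and $F$, and $\zeta$ is close to $1$.

\begin{theorem}\label{thmValues}
For every $j\ge1$,
\[
c\,(1-\zeta)^{\gamma/2-1}\le\lambda_j(\zeta)\le C\,j\,(1-\zeta)^{\gamma/2-1}.
\]
\end{theorem}

\subsection{Origin of the exponent}

Take $p\in\mathcal H$ and a transverse rectangle at $p$ with unstable side $\eps^{\gamma a/(1-a)}$ and stable side $\eps^{\gamma b/(1-b)}$. Flow it forward until its unstable side has length of order $1$. By \eqref{eqId}, its stable side then has length of order $\eps$, which is the finest scale that \eqref{eqQ} allows at bounded cost. Its area has dropped by the factor $\eps^\gamma$. The same happens backward in time, with the two sides exchanged. The tube swept out is therefore a chamber with two narrow exits, and functions that are constant along its orbits have little energy.

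\begin{lemma}\label{lemTrial}
For every $j\ge1$ there is a $(j+1)$-dimensional subspace of $H^1(\M)$ on which $Q(f)\le Cj\,\eps^\gamma\int f^2\bar\nu$.
\end{lemma}

The harder statement is that no set of any shape traps the diffusion more effectively. We prove it with a weight that also locates the best traps.

\begin{lemma}\label{lemPoincare}
There are $\theta,c_0>0$ such that, with $T=c_0\log(1/\eps)$, every $f\in H^1(\M)$ admits a constant $c_f$ for which
\begin{equation}\label{eqPoincare}
\int_\M e^{\theta D_T}|f-c_f|^2\,\bar\nu\le C\eps^{-\gamma}Q(f).
\end{equation}
Moreover, $\int_\M e^{-\theta D_T}\bar\nu\le C\eps^{c}$.
\end{lemma}

The lemmas are proved in Appendices~\ref{appTrial} and~\ref{appPoincare}. Since $D_T\ge-C$, together they give Theorem~\ref{thmValues} by the min--max principle.

\subsection{Discrete formulation}

A typical trajectory samples the singular measure $\mu_+$, whereas the consistency theory of diffusion maps \cite{CL} assumes a smooth sampling density. We must therefore check that Theorem~\ref{thmValues} applies to the operator that is computed from data. With the normalization $\alpha=1$ adopted in \cite{G}, that operator is
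\[
\mathcal Pf(p)=\frac{\int K(p,\cdot)f\,d\varpi}{\int K(p,\cdot)\,d\varpi},\qquad
d\varpi=\frac{d\mu_+}{q},\qquad q(p)=\int K(p,\cdot)\,d\mu_+ .
\]
It is the large-data limit of the Markov matrices along any orbit whose samples equidistribute with respect to $\mu_+$; see \cite{LBB,DG}. Let $\lambda_j(\zeta,\delta t)$ be the min--max values of $(I-\mathcal P)/\delta t^2$.

\begin{proposition}\label{propData}
For all $j\ge1$, with constants independent of $j$ and $\zeta$,
\[
c\,\lambda_j(\zeta)\le\liminf_{\delta t\to0}\lambda_j(\zeta,\delta t)\le\limsup_{\delta t\to0}\lambda_j(\zeta,\delta t)\le C\lambda_j(\zeta).
\]
\end{proposition}

The proof is in Appendix~\ref{appData}.

\subsection{Diffusion eigenfunctions}

If $Z(p)=\int_{\mathbb R}J_t(p)\,dt$ is finite, the orbit of $p$ carries the probability measure
\begin{equation}\label{eqMp}
\mathfrak m_p=\frac1{Z(p)}\int_{\mathbb R}\delta_{\Phi_tp}\,J_t(p)\,dt .
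\end{equation}
It depends only on the orbit, and it is defined for every $p\in\mathcal H$.

\begin{theorem}\label{thmFunctions}
Let $j\ge1$.
\begin{enumerate}
\item[(i)] $\int_\M|\phi_j|\,\bar\nu\le Cj^{1/2}(1-\zeta)^{c}$.
\item[(ii)] Every weak limit $\mathfrak m$ of the probability measures $\phi_j^2\,\bar\nu$ as $\zeta\to1$ satisfies
\[
\mathfrak m(\mathcal H)=1,\qquad \mathfrak m=\int\mathfrak m_p\,d\mathfrak m(p).
\]
In particular, $\mathfrak m$ is singular with respect to every invariant probability measure.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appFunctions}. Part (i) answers the question about embedding coordinates. For some $c'>0$ and all $N\le(1-\zeta)^{-c'}$, Markov's inequality shows that $(\phi_1,\dots,\phi_N)$ maps all of $\M$, except a set of volume $O((1-\zeta)^{c'})$, into the ball of radius $(1-\zeta)^{c'}$ about the origin. Part (ii) shows that the remaining mass marks transitions between the two extreme regimes of the dynamics.

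\section{Flows in higher dimensions}\label{secHigh}

A power-law upper bound holds in every dimension. It can be strong enough to stop the growth of the eigenvalues altogether.

\begin{theorem}\label{thmHigh}
Let $\Phi_t$ be any flow as in section~\ref{secForm}. Suppose that, for some $\kappa,\Lambda>0$ and all $t$,
\begin{equation}\label{eqHell}
\|D\Phi_t\|\le Ce^{\Lambda|t|},\qquad \int_\M J_t^{1/2}\,\bar\nu\le Ce^{-\kappa|t|}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\kappa<2\Lambda$, then $\lambda_j(\zeta)\le C_j(1-\zeta)^{\kappa/(2\Lambda)-1}$ for every $j$.
\item[(ii)] If $\kappa>2\Lambda$, then every $\lambda_j(\zeta)$ increases to a finite limit as $\zeta\to1$. Every sequence $\zeta\to1$ has a subsequence along which each $\phi_j$ converges in $H^1$. The limits $\phi_j^*$ form an orthonormal basis of the flow-invariant functions in $L^2(\bar\nu)$. Outside a null set, two points have the same coordinates $(\phi_j^*)_{j\ge1}$ if and only if they lie on the same orbit.
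\end{enumerate}
Every dissipative transitive Anosov flow satisfies \eqref{eqHell} for some $\kappa,\Lambda>0$, and some such flows satisfy it with $\kappa>2\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{appHigh}. In case (ii), cone kernels produce coordinates on the space of orbits, even when the flow has a dense orbit. That dissipative Anosov systems have many \emph{measurable} invariant functions goes back to \cite{GO}. The point here is that enough of them can lie in $H^1$. The role of $H^1$ first integrals in singular eigenvalue problems is familiar from \cite{BHN}. By Theorem~\ref{thmValues}, case (ii) cannot occur for transitive Anosov flows in dimension three.

\section{Conclusions}\label{secConc}

For dissipative transitive Anosov flows in dimension three, the leading spectrum of cone kernels is governed by two extreme ratios of Lyapunov exponents. The growth rate of the eigenvalues is independent of the observation map. The eigenfunctions vary slowly along orbits, as anticipated in \cite{G}, but they do so by localizing on rare transitions.

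Several questions are not settled here. Theorem~\ref{thmValues} does not give a leading constant. In higher dimensions we have only upper bounds on the growth rate. Proposition~\ref{propData} takes the limits in the order sample size, $\delta t$, $\zeta$, and concerns eigenvalues only. Attractors that are not manifolds are not covered.

\appendix
\section{Technical results}

We write $A\asymp B$ if $cB\le A\le CB$. In Appendices~\ref{appCoding}--\ref{appData} the flow is as in section~\ref{secMain}. We put
\[
L=\log(1/\eps),\qquad L_+=\frac{\gamma L}{1-a},\qquad L_-=\frac{\gamma L}{1-b},
\]
so that $L_++bL_-=aL_++L_-=L$ by \eqref{eqId}.

\subsection{Symbolic coding}\label{appCoding}

We use the following standard facts \cite{Ra,Bo,BR,PP}. There are finitely many Markov rectangles in smooth transverse discs, an irreducible subshift of finite type $(\Sigma,\sigma)$, a H\"older map $\pi$ from $\Sigma$ onto the union of the rectangles, and a H\"older function $\tau>0$ with $\Phi_{\tau(x)}\pi x=\pi\sigma x$. The map $(x,t)\mapsto\Phi_t\pi x$, $0\le t<\tau(x)$, is onto $\M$, and it is one-to-one off a set of zero volume. For $\mathcal Z\subset\Sigma$, the image of the pairs with $x\in\mathcal Z$ is called the \emph{flow box} over $\mathcal Z$. Invariant measures of $\sigma$ project, through the suspension, onto all the invariant measures of the flow.

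Use an adapted norm in the definition of $U_t$ and $S_t$; this changes them by $O(1)$. Then $\su(x)=U_{\tau(x)}(\pi x)$ and $\st(x)=S_{\tau(x)}(\pi x)$ are positive H\"older functions. For an admissible word $w$, let $U(w)$ and $S(w)$ be the minima of the Birkhoff sums of $\su$ and $\st$ along $w$. These are superadditive, additive up to $O(1)$, and comparable to the length of $w$. For a given sequence $x$ and $k\le l$, write $U[k,l)=U(x_k\cdots x_{l-1})$ and $U[l,k)=-U[k,l)$, and likewise for $S$. Put
\[
V(t)=S[0,t)-U[0,t),\qquad e_+=U-aS,\qquad e_-=S-bU .
\]
The Jacobian of the flow from the $0$th to the $t$th crossing of the rectangles is $\asymp e^{-V(t)}$.

The weak foliations are $C^1$ in dimension three \cite{Ha}, so they give $C^1$ product coordinates on the discs. The Markov rectangles can be chosen to be products of intervals \cite{Ra}. By bounded distortion, the cylinder fixing $x_{[k,l)}$, with $k\le0<l$, is mapped by $\pi$ onto a product of intervals with stable side $\asymp e^{-S[k,0)}$ and unstable side $\asymp e^{-U[0,l)}$. Hence normalized area lifts to a probability measure $m$ on $\Sigma$ with
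\begin{equation}\label{eqArea}
m\{x':x'_{[k,l)}=x_{[k,l)}\}\asymp e^{-S[k,0)-U[0,l)} .
\end{equation}

Every H\"older function on $\Sigma$ has a unique equilibrium state, which is ergodic, and the pressure $P$ is differentiable. We have $P(-\su)=P(-\st)=0$. The corresponding equilibrium states $\hat\mu_+$ and $\hat\mu_-$ code $\mu_+$ and $\mu_-$, and they satisfy
\[
\hat\mu_+[w]\asymp e^{-U(w)},\qquad \hat\mu_-[w]\asymp e^{-S(w)}.
\]
They are distinct, since otherwise $U-S$ would be bounded and the flow would not be dissipative. Let $\ent$ denote entropy, and set
\[
\bar a=\frac{\int\su\,d\hat\mu_+}{\int\st\,d\hat\mu_+},\qquad
\bar b=\frac{\int\st\,d\hat\mu_-}{\int\su\,d\hat\mu_-}.
\]
For each pair of letters, fix a word that connects them. The notation $w\cdot w'$ means concatenation with this connector inserted; nothing is inserted if one factor is empty.

\begin{lemma}\label{lemWords}
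The following hold.
\begin{enumerate}
\item[(i)] $0<a<\bar a<1$ and $0<b<\bar b<1$.
\item[(ii)] $e_\pm(w)\ge-C$ for every word $w$.
\item[(iii)] There is $x^*\in\Sigma$ for which $e_+[0,n)$ and $e_-[-n,0)$ are bounded for $n\ge0$.
\item[(iv)] There is an ergodic measure $\hat\mu_0$ with $\int\su\,d\hat\mu_0=\int\st\,d\hat\mu_0=:\chi$ and $\ent(\hat\mu_0)>(1-\gamma)\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By uniqueness of equilibrium states, $\int\su\,d\hat\mu_+=\ent(\hat\mu_+)<\int\st\,d\hat\mu_+$. Thus $0<a\le\bar a<1$, and similarly $0<b\le\bar b<1$. For (ii), close $w$ up to a periodic sequence with a connector and apply \eqref{eqGamma}.

Next we recall the subordination argument of ergodic optimization \cite{Bou}. The minimum $a$ is attained at some ergodic measure $\mu$. A $\mu$-generic sequence contains disjoint copies of any word $w$ with $\mu[w]>0$, with positive frequency. By (ii), each gap between copies contributes at least $-C$ to the Birkhoff sum of $\su-a\st$. This function has mean zero, so $e_+(w)\le C$. The same argument applies to $b$. Joining the past of a sequence generic for a $b$-minimizer to the future of one generic for an $a$-minimizer gives (iii). If $a=\bar a$, the argument applies to $\hat\mu_+$, which charges every word. Then $e_+$ is bounded, which contradicts $\int(\su-a\st)\,d\hat\mu_->0$. Hence $a<\bar a$, and likewise $b<\bar b$.

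For (iv), let $\mu'$ be the convex combination of $\hat\mu_+$ and $\hat\mu_-$ for which $\int\su\,d\mu'=\int\st\,d\mu'$. The weighted $\hat\mu_+$ part contributes some $B>0$ to $\int(\st-\su)$, and the $\hat\mu_-$ part contributes $-B$. Therefore
\[
\int\st\,d\mu'-\ent(\mu')=B,\qquad
\int\st\,d\mu'=B\Big(\frac1{1-\bar a}+\frac{\bar b}{1-\bar b}\Big)>\frac B\gamma .
\]
So $\ent(\mu')>(1-\gamma)\int\st\,d\mu'$, and the function $r\mapsto P(-(1-\gamma)\st+r(\su-\st))$ is positive on $\mathbb R$. It tends to infinity as $r\to\pm\infty$, because $\int(\su-\st)$ takes both signs. The equilibrium state at its minimum has $\int(\su-\st)=0$ and satisfies (iv).
\end{proof}

By (ii), the two terms of $D_T$ are bounded below, and
\begin{equation}\label{eqMono}
D_T\le D_{T'}+C\qquad(0\le T\le T').
\end{equation}

\subsection{Proof of Lemma~\ref{lemTrial}}\label{appTrial}

All sums here are taken along $x^*$. We have
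\[
V(k)=(1-a)S[0,k)+O(1)\quad(k\ge0),\qquad V(k)=(1-b)U[k,0)+O(1)\quad(k\le0).
\]
Thus $V(k)\ge c|k|-C$, and in particular $x^*$ is not periodic. Choose $i_-<0<i_+$ with $S[0,i_+)=L_++O(1)$ and $U[i_-,0)=L_-+O(1)$. Then
\begin{equation}\label{eqFull}
S[i_-,i_+)=L+O(1),\qquad U[i_-,i_+)=L+O(1),\qquad V(i_\pm)=\gamma L+O(1).
\end{equation}
Let $\mathcal Z$ be the cylinder fixing $x^*_{[i_-,i_+)}$, and let $R=\pi\mathcal Z$, with area $|R|$. For $i_-\le k\le i_+$, the $k$th crossing time $\tau_k(p)$ oscillates by $O(1)$ over $p\in R$. Choose a cutoff $\psi_1(t)$ with bounded derivative, supported in $[\max\tau_{i_-},\min\tau_{i_+}]$ and equal to $1$ except within distance $1$ of the ends.

Let $\psi$ be a Lipschitz function on the unit square that vanishes on the boundary. Transfer it to $R$ by rescaling the product coordinates affinely. Define
\[
\tilde f(p,t)=\psi(p)\psi_1(t),\qquad f(p')=\sum_{\Phi_tp=p'}\tilde f(p,t).
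\]
The map $(p,t)\mapsto\Phi_tp$ is a local diffeomorphism, so $f$ is Lipschitz. This map sends the slab $\tau_k\le t<\tau_{k+1}$ onto the flow box over $\sigma^k\mathcal Z$, one-to-one almost everywhere and with Jacobian $\asymp e^{-V(k)}$. Let $f_k$ be the contribution of this slab to $f$, and let $Q_k$ be its energy on that flow box. The triangle inequality gives $Q(f)^{1/2}\le\sum_kQ_k^{1/2}$.

The derivative along $v$ is $\psi\psi_1'$. It vanishes except on $O(1)$ slabs at the two ends, where $V=\gamma L+O(1)$. On the $k$th slab, the derivatives along unit vectors of $E^s$ and $E^u$ are at most $Ce^{S[i_-,k)}$ and $Ce^{U[k,i_+)}$ times $|\psi|+|\nabla\psi|$, respectively. Here $\nabla\psi$ is the gradient on the unit square. By \eqref{eqFull},
\[
Q_k\le C|R|\,\|\psi\|_{H^1}^2\,e^{-V(k)}\big(e^{-2S[k,i_+)}+e^{-2U[i_-,k)}\big).
\]
For $k\ge0$ we have $V(k)=\gamma L-(1-a)S[k,i_+)+O(1)$ and $2U[i_-,k)\ge2L_--C\ge\gamma L-C$. Hence
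\[
Q_k\le C|R|\,\|\psi\|_{H^1}^2\,\eps^\gamma\big(e^{-c(i_+-k)}+e^{-ck}\big).
\]
The case $k<0$ is symmetric. Summing the square roots yields $Q(f)\le C\eps^\gamma|R|\,\|\psi\|_{H^1}^2$.

We also have $\|f_0\|_2^2\asymp|R|\,\|\psi\|_2^2$ and $\|f_k\|_2\le Ce^{-c|k|}\|f_0\|_2$. Fix $N$ such that $\sum_{|k|>N}\|f_k\|_2\le\frac12\|f_0\|_2$. Since $x^*$ is not periodic, $\sigma^k\mathcal Z$ is disjoint from $\mathcal Z$ for $1\le|k|\le N$ once $L$ is large. Restricting to the flow box over $\mathcal Z$, we get $\|f\|_2\ge\frac12\|f_0\|_2$. Finally, let $\psi$ range over the span of the first $j+1$ Dirichlet eigenfunctions of the square, on which $\|\psi\|_{H^1}^2\le Cj\|\psi\|_2^2$. \qed

\subsection{Proof of Lemma~\ref{lemPoincare}}\label{appPoincare}

\paragraph{Step 1: Cells.}
For $x\in\Sigma$, let $k<0<l$ be the integers nearest to $0$ with $S[k,0)\ge L$ and $U[0,l)\ge L$. The cylinder fixing $x_{[k,l)}$ is the \emph{cell} of $x$. The cells partition $\Sigma$. Each has measure $\asymp\eps^2$, and its image under $\pi$ has diameter $O(\eps)$.

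To each cell attach the tube obtained by flowing a transverse disc of radius $C\eps$, centered at one of its points, for times $|t|\le C$. With $C$ large, the tube contains the flow box over the cell, and those over all cells that meet its images under $\sigma^{\pm1}$. Each tube is parameterized with bounded multiplicity and bounded distortion. The tubes have bounded overlap, because those through a given point have their flow boxes inside a set of volume $O(\eps^2)$.

Let $\bar f(x)$ be the mean of $f$ on the flow box over the cell of $x$. Let $\eps^2G(x)$ be the part of the integral \eqref{eqQ} over the attached tube. The Poincar\'e inequality on a solid cylinder of radius $C\eps$ and bounded length gives
\begin{equation}\label{eqLocal}
\int_{\text{flow box}}|f-\bar f(x)|^2\,\bar\nu\le C\eps^2G(x),\qquad
|\bar f(\sigma^{\pm1}x)-\bar f(x)|^2\le CG(x).
\end{equation}
Bounded overlap gives $\int G\,dm\le CQ(f)$.

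Put $n_*=\lfloor c_1L\rfloor$ and $D(x)=e_+[0,n_*)+e_-[-n_*,0)$. Here $c_1>0$ is a small constant, small enough in particular that $D$ is constant on cells. We shall prove that, for small $\theta>0$ and a suitable constant $c_f$,
\begin{equation}\label{eqGoal}
\int e^{\theta D}|\bar f-c_f|^2\,dm\le Ce^{\gamma L}\int G\,dm .
\end{equation}
This implies \eqref{eqPoincare}. Indeed, if $c_0$ is small, then $D_T\le D(x)+C$ on the flow box over $x$ by Lemma~\ref{lemWords}(ii). The error from \eqref{eqLocal} is absorbed because $e^{\theta D}\le Ce^{\gamma L}$ for small $\theta$.

\paragraph{Step 2: Nested cores.}
Given $x$, define intervals $I_0\subset I_1\subset\cdots$, starting with the empty interval $I_0=[0,0)$. If $I_k=[i_-,i_+)$, add one index on the right when $V(i_+)\le V(i_-)$, and one on the left otherwise. Thus $I_1=[0,1)$, and $I_{k+1}$ is determined by the letters of $x$ in $I_k$. Since $V$ has bounded increments and we always extend at the lower end, induction gives
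\begin{equation}\label{eqBalance}
\Big|\max_{0\le t\le i_+}V(t)-\max_{i_-\le t\le0}V(t)\Big|\le C\qquad\text{for every }I_k=[i_-,i_+).
\end{equation}
Let $\ell_k=\min\{S(x_{I_k}),U(x_{I_k})\}$. Its increments lie in $[c,C]$. Let $k_*$ be the first $k$ with $\ell_k\ge L$.

\paragraph{Step 3: A random path that forgets $x$.}
By Lemma~\ref{lemWords}(iv), we can fix a small $\eta>0$ such that, with $\ent_0=\ent(\hat\mu_0)$,
\[
\gamma_0:=\frac{\chi-\ent_0+4\eta}{\chi-\eta}\in(0,\gamma).
\]
Apply the Birkhoff and Shannon--McMillan--Breiman theorems to $\hat\mu_0$, and condition on a suitable set of positive measure. This gives a random right-infinite sequence $y^+$ whose prefixes $y^+_n$ of length $n$ satisfy, surely and for all $n$ and $w$,
\begin{equation}\label{eqPad}
|S(y^+_n)-\chi n|,\ |U(y^+_n)-\chi n|\le\eta n+C_\eta,\qquad
\mathbb P(y^+_n=w)\le Ce^{-(\ent_0-\eta)n}.
\end{equation}
In the same way, obtain a left-infinite sequence $y^-$ whose suffixes $y^-_n$ satisfy \eqref{eqPad}. Let $z^+$ be the right half of a sequence with law $\hat\mu_+$, and $z^-$ the left half of one with law $\hat\mu_-$. Let $x$ have law $m$, and take these five objects to be independent. Define
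\[
W(k,l,r)=y^-_l\cdot x_{I_k}\cdot y^+_r,\qquad X(k,l,r)=z^-\cdot W(k,l,r)\cdot z^+,
\]
indexed so that $x_{I_k}$ keeps its position. We call $y^-_l$ and $y^+_r$ the \emph{pads}. A word is \emph{long} if both $S$ and $U$ are at least $L$ on it. Put $n_{k_*}=0$, and
\[
n_k=\Big\lceil\frac{L-\ell_k+2C_\eta}{\chi-\eta}\Big\rceil\qquad(0\le k<k_*).
\]
Then $W(k,l,r)$ is long whenever $l+r\ge n_k$. The number $n_0$ is not random, and $y^+_{n_0}$ is long.

We now form a list of long words, starting at $W(k_*,0,0)$ and going through stages $k=k_*,\dots,1$. Stage $k$ begins with $l+r=n_k$ and has three parts.
\begin{itemize}
\item Lengthen a pad, one letter at a time, until $l+r=n_{k-1}$.
\item Alternately lengthen one pad and shorten the other, until the pad on the side of the index $I_k\setminus I_{k-1}$ is empty.
\item Delete the letter of $x$ at that index.
\end{itemize}
In stage $1$, we instead empty the left pad and stop at $W(1,0,n_0)$. Throughout stage $k$,
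\begin{equation}\label{eqPadLength}
l+r\le n_{k-1}+1\le\frac{L-\ell_k}{\chi-\eta}+C .
\end{equation}

Of two consecutive words in the list, the shorter is a long prefix or suffix of the other. Let $X$ and $X'$ be the corresponding sequences, and let $t$ be the common end of the two words. Then $\sigma^tX$ and $\sigma^tX'$ lie in the same cell, so $\bar f$ takes the same value at both. We can therefore pass along the whole list by running a marker $t$ from one end of the current word to the other, and changing the sequence only at an end.

The list is reached from $x$ in the same way. Write $I_{k_*}=[i_-,i_+)$. Move the marker from $0$ to $i_+$ along $x$, and change to $z^-\cdot x_{[i_-,\infty)}$. Then move it to $i_-$, and change to $X(k_*,0,0)$. We treat these two initial sequences as further copies of $X(k_*,0,0)$; every estimate below holds for them as well.

At the right end of the last word, the cell is determined by $y^+_{n_0}\cdot z^+$. The value $\bar f_*$ of $\bar f$ there is thus independent of $x$. Set $c_f=\mathbb E\bar f_*$.

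A \emph{label} is an integer vector $\ba=(i_-,i_+,l,r,t)$ with $i_-\le0<i_+$ and $l,r\ge0$. It is \emph{admissible} for $x$ if
\[
[i_-,i_+)=I_k\ \text{ for some }1\le k\le k_*,\qquad l+r\le n_{k-1}+1,\qquad i_--l-C_1\le t\le i_++r+C_1,
\]
where $C_1$ bounds the length of the connectors. Admissibility depends only on $x_{[i_-,i_+)}$. For any label put
\[
X_\ba=z^-\cdot y^-_l\cdot x_{[i_-,i_+)}\cdot y^+_r\cdot z^+,\qquad Y_\ba=\sigma^tX_\ba .
\]
The path uses each label a bounded number of times, so \eqref{eqLocal} gives
\begin{equation}\label{eqPath}
|\bar f(x)-\bar f_*|\le C\sum_{\ba\ \mathrm{admissible}}G(Y_\ba)^{1/2}.
\end{equation}

\paragraph{Step 4: The density of a step.}
For an admissible label, let $\hat t$ be the point of $[i_-,i_+]$ nearest to $t$, and put
\[
\beta=\gamma L-V(\hat t)-\gamma_0(L-\ell_k).
\]
Like admissibility, $\beta$ depends only on $\ba$ and $x_{[i_-,i_+)}$. Both can therefore be read from $\ba$ and $Y_\ba$. We claim that, for fixed $\ba$, on the set of $Y$ such that $\ba$ is admissible for $\sigma^{-t}Y$,
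\begin{equation}\label{eqDensity}
\mathbb P(Y_\ba\in dY)\le Ce^{\gamma L-\beta}\,m(dY).
\end{equation}

Let $\mathcal Z$ be a cylinder that fixes all coordinates in a very large interval, and suppose $\mathbb P(X_\ba\in\mathcal Z)>0$. The event $X_\ba\in\mathcal Z$ prescribes the five factors of $X_\ba$ on that interval, up to boundedly many choices for the connectors. Multiply their probabilities, using \eqref{eqArea}, \eqref{eqPad} and the bounds for $\hat\mu_\pm$. Comparing with \eqref{eqArea}, only the pads cause a loss:
\[
\mathbb P(X_\ba\in\mathcal Z)\le Ce^{(\chi-\ent_0+2\eta)(l+r)}\,m(\mathcal Z).
\]
Again by \eqref{eqArea}, $m(\mathcal Z)\asymp e^{V(t)}m(\sigma^t\mathcal Z)$, where $V$ is computed along $X_\ba$. By \eqref{eqPad}, $V(t)\le V(\hat t)+2\eta(l+r)+C$. Together with \eqref{eqPadLength}, these give
\[
\mathbb P(Y_\ba\in\sigma^t\mathcal Z)\le Ce^{V(\hat t)+\gamma_0(L-\ell_k)}\,m(\sigma^t\mathcal Z),
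\]
which proves \eqref{eqDensity}.

\paragraph{Step 5: Few labels have small $\beta$.}
We claim that $\beta\ge-C$ for every admissible label, and that each of the following quantities is at most $C\beta^*$, where $\beta^*=\max(\beta,1)$:
\begin{equation}\label{eqRigid}
\begin{gathered}
|L-\ell_k|,\qquad l+r,\qquad \min_\pm|t-i_\pm|,\qquad e_+[0,i_+),\qquad e_-[i_-,0),\\
|S[0,i_+)-L_+|,\qquad |U[i_-,0)-L_-|.
\end{gathered}
\end{equation}
Suppose $\hat t\ge0$; the other case is symmetric. Put $t_+=\hat t$ and $B=V(t_+)$. By \eqref{eqBalance}, there is $t_-\in[i_-,0]$ with $V(t_-)=B+e_0$ and $e_0\ge-C$. Let
\[
e_1=e_+[0,t_+),\qquad e_2=e_-[t_-,0),\qquad e_3=(i_+-t_+)+(t_--i_-).
\]
These are also at least $-C$. The definitions of $V$ and $e_\pm$ give
\begin{align*}
S[0,t_+)&=\frac{B+e_1}{1-a}, & S[t_-,0)&=\frac{b(B+e_0)+e_2}{1-b},\\
U[0,t_+)&=\frac{aB+e_1}{1-a}, & U[t_-,0)&=\frac{B+e_0+e_2}{1-b}.
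\end{align*}
Add along each row, use \eqref{eqId}, and include the remaining $e_3$ letters of $x_{I_k}$. With $E=\sum_{i=0}^3|e_i|$, we obtain
\[
B/\gamma+cE-C\le\ell_k\le B/\gamma+CE+C .
\]
Now $\beta=(\gamma-\gamma_0)(L-\ell_k)+(\gamma\ell_k-B)$ and $L-\ell_k\ge-C$. Hence
\[
\beta\ge c\,(|L-\ell_k|+E)-C,\qquad B=\gamma L+O(\beta^*).
\]
The claim follows from these estimates, the four identities above, and \eqref{eqPadLength}.

We draw three consequences. Let $n\ge1$.

(a) \emph{For fixed $x$, at most $Cn^4$ admissible labels have $\beta\le n$.} By \eqref{eqRigid}, there are $O(n)$ choices for each of $k$, $l$, $r$ and $t$.

(b) \emph{For fixed $Y$, at most $Cn^5$ labels are admissible for $\sigma^{-t}Y$ and have $\beta\le n$.} In the coordinates of $Y$, the core has endpoints $i_\pm-t$ and the original origin is at $-t$. One endpoint is within $Cn$ of $0$. Given that endpoint, the last two bounds in \eqref{eqRigid} leave $O(n)$ choices for $-t$, and then $O(n)$ choices for the other endpoint. There are $O(n^2)$ choices for $(l,r)$.

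(c) \emph{$D(x)\le C\beta^*$ for every admissible label.} Suppose first that $\beta^*\le c_2L$, with $c_2$ small. Then \eqref{eqRigid} gives $|i_\pm|\ge n_*$, provided $c_1$ is small. By Lemma~\ref{lemWords}(ii), $D\le e_+[0,i_+)+e_-[i_-,0)+C\le C\beta^*$. If $\beta^*>c_2L$, use $D\le CL$.

\paragraph{Step 6: Conclusion.}
By (a) and (c), for small $\theta$ the sum of $e^{-\beta/2}$ over the labels admissible for $x$ is at most $Ce^{-\theta D(x)}$. Applying the Cauchy--Schwarz inequality to \eqref{eqPath} gives
\[
e^{\theta D(x)}|\bar f(x)-\bar f_*|^2\le C\sum_{\ba\ \mathrm{admissible}}e^{\beta/2}G(Y_\ba).
\]
Take expectations. On the left use Jensen's inequality and the independence of $\bar f_*$ from $x$. On the right use \eqref{eqDensity} and then (b). We find
\[
\int e^{\theta D}|\bar f-c_f|^2\,dm\le Ce^{\gamma L}\int\Big(\sum_{\ba}e^{-\beta/2}\Big)G(Y)\,m(dY)\le Ce^{\gamma L}\int G\,dm,
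\]
where the sum runs over the labels admissible for $\sigma^{-t}Y$. This is \eqref{eqGoal}.

For the last assertion of the lemma, let $n=\lfloor T/\max\tau\rfloor$. On the flow box over $x$ we have $D_T\ge e_+[0,n)-C$. Hence
\[
\int e^{-\theta D_T}\bar\nu\le C\sum_{|w|=n}e^{-U(w)-\theta e_+(w)}\le Ce^{nP(-\su-\theta(\su-a\st))}.
\]
This pressure is negative. Indeed, $\ent(\mu)-\int\su\,d\mu\le0$ for all invariant $\mu$, with equality only at $\hat\mu_+$. Also $\int(\su-a\st)\,d\mu\ge0$, with strict inequality at $\hat\mu_+$ because $a<\bar a$. \qed

\subsection{Proof of Theorem~\ref{thmFunctions}}\label{appFunctions}

Write $\phi=\phi_j$. Theorem~\ref{thmValues} and Lemma~\ref{lemPoincare} give $\int e^{\theta D_T}|\phi-c_\phi|^2\bar\nu\le Cj$. By the Cauchy--Schwarz inequality and the last part of that lemma,
\[
\int|\phi-c_\phi|\,\bar\nu\le Cj^{1/2}\eps^{c}.
\]
Since $\phi$ has mean zero, $|c_\phi|$ obeys the same bound. This proves (i).

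Fix $T_0\ge0$. For small $\eps$ we have $T\ge T_0$. The function $D_{T_0}$ is continuous and $c_\phi\to0$, so \eqref{eqMono} yields $\int e^{\theta D_{T_0}}d\mathfrak m\le Cj$, with $C$ independent of $T_0$. By Fatou's lemma, $\liminf_{n\to\infty}D_n<\infty$ holds $\mathfrak m$-almost everywhere. By \eqref{eqMono} again, $\mathfrak m(\mathcal H)=1$.

For smooth $\psi$, integration by parts gives
\[
\int(v\psi+\psi\divr_{\bar\nu}v)\,\phi^2\,\bar\nu=-2\int\psi\,\phi\,(v\phi)\,\bar\nu .
\]
The right side tends to zero, since $\|v\phi\|_2^2\le Q(\phi)\to0$. So $\mathfrak m$ annihilates $v\psi+\psi\divr_{\bar\nu}v$. Replacing $\psi$ by $(\psi\circ\Phi_t)J_t$ and integrating in $t$, we get
\begin{equation}\label{eqConformal}
\int(\psi\circ\Phi_t)\,J_t\,d\mathfrak m=\int\psi\,d\mathfrak m .
\end{equation}
This extends to nonnegative Borel functions $\psi$. Since $Z(p)=J_t(p)Z(\Phi_tp)$, it follows that
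\begin{equation}\label{eqDisint}
\iint\psi\,d\mathfrak m_p\,d\mathfrak m(p)=\int_{\mathbb R}\!\int\frac\psi Z\circ\Phi_t\,d\mathfrak m\,dt=\int_{\mathbb R}\!\int\frac{\psi J_{-t}}{Z}\,d\mathfrak m\,dt=\int\psi\,d\mathfrak m .
\end{equation}
This proves (ii). \qed

\subsection{Proof of Proposition~\ref{propData}}\label{appData}

The proof is a discretization argument of the kind used in \cite{M}. Write $\delta=\delta t$, and let $d$, $B(p,r)$ and $\nu$ be the distance, balls and volume of $h_\zeta$. We take $\delta$ small depending on $\zeta$ and $j$, but the constants $c$ and $C$ are uniform. By \eqref{eqK}, there are $r_\zeta,c_\zeta>0$ such that
\[
e^{-2d^2/\delta^2}\le K\le e^{-d^2/(2\delta^2)}\quad(d\le r_\zeta),\qquad K\le e^{-c_\zeta/\delta^2}\quad(d>r_\zeta).
\]

We first show that $\mu_+$ is doubling on small balls, uniformly in $\zeta$. Fix a small $\rho>0$, and consider the points whose orbits stay $\rho$-close to that of $p$ for $-T_1\le t\le T_2$. By the Gibbs property \cite{BR,Fr}, this set has measure $\asymp\exp(-U_{T_1+T_2}(\Phi_{-T_1}p))$. By bounded distortion, it is comparable to a tube of fixed length over a rectangle with sides $\exp(-S_{T_1}(\Phi_{-T_1}p))$ and $\exp(-U_{T_2}(p))$. Choose $T_1$ and $T_2$ so that both sides equal $r$. Changing $r$ by a bounded factor changes $T_1$ and $T_2$ by $O(1)$. Hence the transverse measure of $\mu_+$ is doubling on discs. For $r$ small depending on $\zeta$, the ball $B(p,r)$ is comparable to a tube of length $r/\eps$ over a disc of radius $r$. Since $\mu_+$ is invariant, $\mu_+(B(p,2r))\le C\mu_+(B(p,r))$.

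Summing over dyadic annuli now gives $q(p)\asymp\mu_+(B(p,\delta))$. The part with $d>r_\zeta$ is negligible, because doubling bounds the mass of a ball below by a power of $\delta$. Let $\{p_i\}$ be a maximal $\delta$-separated set, with Voronoi cells $\Omega_i$. Then
\[
\varpi(\Omega_i)\asymp1,\qquad \nu(\Omega_i)\asymp\delta^3,\qquad \int K(p,\cdot)\,d\varpi\asymp1 .
\]
So the Rayleigh quotient of $I-\mathcal P$ is comparable to $\mathcal E(f)/\int f^2d\varpi$, where
\[
\mathcal E(f)=\iint K(p,p')\,|f(p)-f(p')|^2\,d\varpi\,d\varpi .
\]
For $f$ in the span of $\phi_0,\dots,\phi_j$ with $\int f^2\nu=1$, Riemann sums give $\delta^3\int f^2d\varpi\ge c$ and $\delta\,\mathcal E(f)\le C\lambda_j(\zeta)+o(1)$. This proves the upper bound.

Conversely, let $f$ lie in the span of the first $j+1$ eigenfunctions of $I-\mathcal P$. Let $f_i$ be its $\varpi$-mean on $\Omega_i$, and put $\tilde f=\sum_if_i\psi_i$. Here $\{\psi_i\}$ is a partition of unity subordinate to the balls $B(p_i,2\delta)$, with $|d\psi_i|\le C/\delta$ and $\psi_i=1$ on $B(p_i,\delta/4)$. Since $K\ge c$ for $d\le6\delta$,
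\[
\sum_{d(p_i,p_k)\le4\delta}|f_i-f_k|^2+\sum_i\int_{\Omega_i}|f-f_i|^2\,d\varpi\le C\mathcal E(f).
\]
By the upper bound, $\mathcal E(f)=o(1)\int f^2d\varpi$. Hence $\int\tilde f^2\nu\ge c\,\delta^3\int f^2d\varpi$ and $\int|d\tilde f|^2\nu\le C\delta\,\mathcal E(f)$. The min--max principle gives $\lambda_j(\zeta)\le C\lambda_j(\zeta,\delta)$. \qed

\subsection{Proof of Theorem~\ref{thmHigh}}\label{appHigh}

The function $\log J_t=\int_0^t(\divr_{\bar\nu}v)\circ\Phi_s\,ds$ is uniformly Lipschitz in $t$, and $|d\log J_t|\le Ce^{\Lambda|t|}$. By \eqref{eqHell}, $\int_{\mathbb R}J_t^{1/2}dt<\infty$ almost everywhere. At such a point $J_t$ is bounded in $t$, so $Z<\infty$.

Define $A\psi(p)=\int\psi\,d\mathfrak m_p$, using \eqref{eqMp}. The measure $\bar\nu$ satisfies \eqref{eqConformal}, and hence \eqref{eqDisint}. Applying \eqref{eqDisint} to $\psi$ times a bounded invariant function shows that $A$ is the orthogonal projection of $L^2(\bar\nu)$ onto the invariant functions. Different orbits carry different measures $\mathfrak m_p$. So countably many functions $A\psi$, with $\psi$ smooth, separate the orbits in $\{Z<\infty\}$. Each orbit is null, so $A$ has infinite rank.

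For $T\ge1$ and smooth $\psi$, put
\[
\omega_t=\frac{J_t}{\int_{-T}^TJ_s\,ds},\qquad A_T\psi=\int_{-T}^T\omega_t\,\psi\circ\Phi_t\,dt .
\]
By bounded convergence, $A_T\psi\to A\psi$ in $L^2$. The Lipschitz bound gives $\omega_t\le C\min(1,J_t)$ for $|t|\le T$, so $\|\omega_t\|_2\le Ce^{-\kappa|t|/2}$. Differentiating,
\begin{align*}
dA_T\psi&=\int_{-T}^T\omega_t\big[d(\psi\circ\Phi_t)+(\psi\circ\Phi_t-A_T\psi)\,d\log J_t\big]\,dt,\\
vA_T\psi&=\omega_T(\psi\circ\Phi_T-A_T\psi)-\omega_{-T}(\psi\circ\Phi_{-T}-A_T\psi).
\end{align*}
Therefore
\[
\|dA_T\psi\|_2\le C\|\psi\|_{C^1}\int_0^Te^{(\Lambda-\kappa/2)t}\,dt,\qquad
\|vA_T\psi\|_2\le C\|\psi\|_{C^0}\,e^{-\kappa T/2}.
\]

If $\kappa<2\Lambda$, choose $T$ with $e^{-\Lambda T}=\eps$. Then $Q(A_T\psi)\le C\eps^{\kappa/\Lambda}\|\psi\|_{C^1}^2$. Letting $\psi$ range over a fixed $(j+1)$-dimensional space on which $A$ is injective proves (i).

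If $\kappa>2\Lambda$, then $A\psi$ belongs to $\mathcal N=\{f\in H^1:vf=0\}$. So $\mathcal N$ is dense in the invariant functions. The form $\eps^{-2}Q$ increases with $\zeta$ and equals $\|df\|_2^2$ on $\mathcal N$. Hence $\lambda_j(\zeta)$ increases to a finite limit $\lambda_j^*$.

Along a diagonal subsequence, each $\phi_j$ converges weakly in $H^1$ and strongly in $L^2$ to some $\phi_j^*\in\mathcal N$, and these limits are orthonormal. Testing the eigenvalue equation against $\phi_j^*$ gives $\|d\phi_j^*\|_2^2=\lambda_j^*$. Since $\|d\phi_j\|_2^2\le\lambda_j^*$, the convergence is strong in $H^1$. If $f\in\mathcal N$ is orthogonal to all the $\phi_i^*$, then for every $j$
\[
\|df\|_2^2\ge\lambda_j(\zeta)\Big(\|f\|_2^2-\sum_{i<j}\langle f,\phi_i\rangle^2\Big)\longrightarrow\lambda_j^*\|f\|_2^2 .
\]
As $\lambda_j^*\ge\lambda_j(0)\to\infty$, this forces $f=0$. Thus the $\phi_j^*$ form a basis. Each of the countably many separating functions $A\psi$ is an almost everywhere limit of combinations of them, and (ii) follows.

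Finally, consider a dissipative transitive Anosov flow in any dimension, and let $U_t$ and $-S_t$ be the logarithmic Jacobians on $E^u$ and $E^s$. By the volume lemma \cite{BR}, a Bowen ball of length $t>0$ has volume $\asymp e^{-U_t}$, and $J_t\asymp e^{U_t-S_t}$ on it. So the exponential growth rate of $\int J_t^{1/2}\bar\nu$ is at most
\[
\max_\mu\Big[\tfrac12\Big(\ent(\mu)-\int U_1\,d\mu\Big)+\tfrac12\Big(\ent(\mu)-\int S_1\,d\mu\Big)\Big].
\]
The two terms are nonpositive, and they vanish only at $\mu_+$ and $\mu_-$, respectively. Since $\mu_+\ne\mu_-$, the maximum is negative. A change of variables gives $\int J_{-t}^{1/2}\bar\nu=\int J_t^{1/2}\bar\nu$, so \eqref{eqHell} holds.

Now take a dissipative Anosov diffeomorphism of the 2-torus whose suspension satisfies \eqref{eqHell} with constants $\kappa_1$ and $\Lambda$. It is topologically mixing, so the suspension of its $n$-fold Cartesian product is a transitive Anosov flow. At integer times the integral of $J_t^{1/2}$ factorizes, up to bounded factors. This flow therefore satisfies \eqref{eqHell} with $\kappa=n\kappa_1$ and the same $\Lambda$. Taking $n>2\Lambda/\kappa_1$ completes the proof. \qed

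\end{document}
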